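\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\SeqShare}{\textup{\textsc{SeqShare}}}
\newcommand{\MargSol}{\textup{\textsc{MargSol}}}
\newcommand{\ExtSh}{\textup{\textsc{Ext-Shap}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{psketch}{\begin{proof}[Proof Sketch]}{\end{proof}}

\title{Short Proofs for Sequential Solution Concepts\\
in Temporal Cooperative Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{temporal cooperative game} (TCG) assigns a worth to every sequence of
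distinct agents. For monotone, nonnegative TCGs, \citet{GDN} proved three main
results. First, when a core-like system called the basis is feasible, the
nonnegative reward rules with \emph{online individual rationality},
\emph{incentive for optimal arrival} and \emph{sequential efficiency} are
exactly the outputs of their algorithm \SeqShare{}. Second, sequential
efficiency, additivity and a null player axiom determine the marginal
contribution rule. Third, the two sets of axioms conflict on some simple games
and on some games that are convex in their sense. We give simpler,
self-contained proofs of all three at full strength. For the first, one
reversible substitution shows that the axioms and the algorithm impose the same
condition at each arrival, so no extremal counterexample is needed. For the
second, we split an $n$-agent game into $n$ explicit games, in place of a basis
of at least $n!$ carrier games. Uniqueness then takes one line, which also
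proves the characterization of \citet{NR}. For the third, we give two explicit
games for every $n\ge3$ in which the conflict is a comparison of a positive
number with zero.
\end{abstract}

\section{Introduction}

Consider an electrician, a plasterer and a painter who renovate a house. If
they come in that order, each builds on finished work. If the electrician comes
last, the new walls have to be opened again and the result is worth less. The
owner keeps an account for each worker and updates the accounts after every
visit. She would like them to add up to the value created so far, never to
decrease, and to be largest for every worker under the best schedule.

\citet{GDN} call such situations \emph{temporal cooperative games} (TCGs). The
owner's three wishes are their axioms of \emph{sequential efficiency} (SE),
\emph{online individual rationality} (OIR) and \emph{incentive for optimal
arrival} (I4OA). Their main theorem describes all nonnegative rules with these
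properties by a nondeterministic algorithm, \SeqShare{}. They also characterize
an order-sensitive analog of the Shapley value, \MargSol{}, and show that there
are games on which \SeqShare{} reproduces neither \MargSol{} nor its average
over orders, \ExtSh{}.

This paper simplifies the proofs. Sequences form a tree, in which each sequence
is reached from the empty one by exactly one chain of arrivals. Rewards can
therefore be described one edge at a time, with no consistency condition
between different routes. For the same reason, the marginal contributions of a
single agent form a game of their own.

\subsection{Our Contributions}

As in \citet{GDN}, all games are monotone and nonnegative. The three results
are theirs, and our contribution is the proofs. No result from the literature
is used without proof.

\begin{itemize}[leftmargin=14pt,itemsep=2pt]
\item We prove the characterization of \SeqShare{}, for nonnegative rules on
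basis-satisfiable games, by identifying both of its sides with one local
condition (Theorem~\ref{thm:main}). This gives the two directions together.

\item We prove the characterizations of \MargSol{} and \ExtSh{} by one chain of
equalities (Theorem~\ref{thm:unique}). It uses no carrier games, linear
independence or dimension count.

\item We prove the incompatibility for every $n\ge3$, on a simple game and on a
game that is convex in the sense of \citet{GDN} (Theorem~\ref{thm:disjoint}).
Both games are basis-satisfiable, and \ExtSh{} never has to be computed.
\end{itemize}

Table~\ref{tab:compare} compares the arguments.

\begin{table}[t]
\centering\small
\caption{What the proofs use.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{lXX}
\toprule
\textbf{Result} & \textbf{\citet{GDN}} & \textbf{This paper}\\
\midrule
\SeqShare{} &
Induction for one direction. For the other, a contradiction, a max--min choice
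over all members of the class, and the construction of an auxiliary member. &
One reversible substitution at each arrival.\\
\addlinespace
\MargSol{} &
At least $n!$ carrier games, their linear independence, a dimension count, and
the value of the rule on each. &
$n$ explicit games and one chain of equalities.\\
\addlinespace
\ExtSh{} &
The same basis and a second evaluation on carrier games, by counting orders. &
The same chain of equalities.\\
\addlinespace
Incompatibility &
Two three-agent games given by tables, with a coordinate of \ExtSh{} computed
in each. &
Two formulas valid for all $n\ge3$, and the sign of one coordinate.\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Related Work}

The value of \citet{Shapley} was extended to order-dependent worths by
\citet{NR}, and in a different way by \citet{SB}. Online individual rationality
and arrival incentives were studied for worths defined on sets by \citet{Ge} and
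\citet{Aziz}. The pair SE and OIR is an analog, on sequences, of the population
monotonic allocation schemes of \citet{Sprumont}. \citet{Lim26} describes
payments edge by edge on the lattice of coalitions.

The closest work is \citet{GDN}, and we know of no other proofs of their three
results. We keep several of their ingredients: the summation in
Lemma~\ref{lem:cap}, the inequality that makes each step of \SeqShare{}
feasible, and the comparison of \ExtSh{} with a basis solution. Their worked
example notes that the algorithm ends at the basis solution on the optimal
sequence. The difference of two consecutive reward vectors also appears in their
proof, inside the extremal argument. We observe that this substitution is
reversible at every arrival, which makes the surrounding argument unnecessary.

The idea of splitting a game into one component per player is taken from
\citet{ST}; \citet{Lim21} extends it to general graphs. For games on sets,
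components that carry exactly one player's marginal contributions exist only
when the game is additive \citep[Proposition~3.3]{ST}, so those papers use a
least-squares projection. On the tree of sequences exact components always
exist, and we use them to prove uniqueness.

\section{Preliminaries}
\label{sec:prelim}

We use the model of \citet{GDN}. Let $N=\{1,\dots,n\}$, and let $\Pi$ be the
set of nonempty sequences of distinct agents. A sequence $\pi$ has agent set
$P(\pi)$ and length $|\pi|$, and it is \emph{full} if $P(\pi)=N$. For
$i\in P(\pi)$, the part of $\pi$ before $i$ is written $\pi_i$. An
\emph{arrival} is a pair $(\pi,j)$ with $\pi\in\Pi\cup\{\emptyset\}$ and
$j\notin P(\pi)$. It produces the sequence $\pi+j$ by appending $j$. Each member
of $\Pi$ is produced by exactly one arrival.

A \emph{TCG} is a function $v:\Pi\to\mathbb R$, extended by $v(\emptyset)=0$.
We assume that $v$ is monotone and nonnegative, that is, $v(\pi)\le v(\pi+j)$
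at every arrival. The set of these games is $V$. For each game we fix a full
sequence $\pi^*$ of maximum worth; one exists by monotonicity.

A \emph{sequential solution concept} $\phi$ gives a reward vector
$\phi(\pi,v)\in\mathbb R^n$ that vanishes outside $P(\pi)$. We write $\phi(\pi)$
when the game is fixed, and put $\phi(\emptyset)=0$. Vectors are compared
coordinatewise, and $\phi$ is \emph{nonnegative} if $\phi(\pi)\ge0$ for all
$\pi$. For $z\in\mathbb R^n$, let $\sigma(z)=\sum_i z_i$, and let $z|_\pi$ be
$z$ with the coordinates outside $P(\pi)$ set to zero. The $j$th unit vector is
$e_j$.

\begin{definition}[Basis Conditions]
A vector $x\in\mathbb R^n$ is a \emph{basis solution} of $v$ if
\begin{equation}
\label{eq:basis}
\sigma(x|_\pi)\ge v(\pi)\ \text{ for all }\pi\in\Pi,
\qquad \sigma(x)=v(\pi^*).
\end{equation}
The game is \emph{basis-satisfiable} if it has one.
\end{definition}

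Basis solutions are nonnegative, since $x_j\ge v(j)\ge0$.

\begin{definition}[Sequential Axioms]
On a given game $v$, a sequential solution concept $\phi$ satisfies
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item OIR if $\phi_i(\pi)\le\phi_i(\pi')$ whenever $\pi$ is a prefix of $\pi'$
and $i\in P(\pi)$;
\item I4OA if $\phi(\pi)\le\phi(\pi^*)$ for all $\pi\in\Pi$;
\item SE if $\sigma(\phi(\pi))=v(\pi)$ for all $\pi\in\Pi$.
\end{itemize}
\end{definition}

Each statement below is followed by the idea of its proof. The complete proofs
are in the appendix.

\section{The \SeqShare{} Class of Mechanisms}
\label{sec:seqshare}

The basis conditions are forced by two of the axioms.

\begin{lemma}
\label{lem:cap}
If $\phi$ satisfies SE and I4OA on $v\in V$, then $\phi(\pi^*)$ is a basis
solution of $v$.
\end{lemma}
\begin{psketch}
Add up the inequalities of I4OA over $P(\pi)$.
\end{psketch}

Algorithm~\ref{alg} restates the procedure of \citet{GDN}. It makes choices in
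line~\ref{line:basis} and in line~\ref{line:impr}, which they call
\textsc{Basis} and \textsc{Improvize}. The class \SeqShare{} consists of its
outputs under all possible choices.

\begin{algorithm}[ht]
\caption{\SeqShare{} \citep{GDN}}
\label{alg}
\begin{algorithmic}[1]
\State Choose a basis solution $x$ and store $\phi(\pi^*)\gets x$; if there is
none, return \textsc{null}.\label{line:basis}
\State $\phi(j)\gets v(j)\,e_j$ for each $j\in N$.\label{line:single}
\For{each arrival $(\pi,j)$ with $\pi\ne\emptyset$, in order of increasing $|\pi|$}
\State Choose $y\in\mathbb R^n$, zero outside $P(\pi+j)$, with
$\sigma(y)=v(\pi+j)-v(\pi)$ and\label{line:impr}
\Statex \hspace{4em}$0\le y_i\le\phi_i(\pi^*)-\phi_i(\pi)$ for all $i\in P(\pi+j)$.
\State $\phi(\pi+j)\gets\phi(\pi)+y$.
\EndFor
\State \Return $\phi$.
\end{algorithmic}
\end{algorithm}

\subsection{Properties of \SeqShare{}}

The following is Theorem~1 of \citet{GDN}, together with the fact that the
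algorithm can always be completed.

\begin{theorem}
\label{thm:main}
Let $v\in V$ be basis-satisfiable. A sequential solution concept is nonnegative
and satisfies OIR, I4OA and SE on $v$ if and only if it belongs to \SeqShare{}.
Moreover, line~\ref{line:impr} of Algorithm~\ref{alg} has a valid choice
whatever choices were made before, so the class is nonempty.
\end{theorem}

\begin{psketch}
Both sides say that, for some basis solution $x$, every arrival $(\pi,j)$
satisfies
\begin{equation}
\label{eq:local}
\phi(\pi)\ \le\ \phi(\pi+j)\ \le\ x|_{\pi+j},
\qquad
\sigma\bigl(\phi(\pi+j)\bigr)=v(\pi+j).
\end{equation}
Read from left to right, the three relations are OIR with nonnegativity, I4OA,
and SE. Written in terms of $y=\phi(\pi+j)-\phi(\pi)$, they are
line~\ref{line:impr}. A valid choice lies on the segment between the two outer
vectors.
\end{psketch}

\noindent\textsc{Remark.} One member of the class can be written without
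recursion. Place intervals of lengths $x_i$, $i\in P(\pi)$, end to end from $0$
in order of arrival, and pay each agent the part of its interval that lies in
$[0,v(\pi)]$:
\[
\phi_i(\pi)=\min\bigl\{x_i,\ \max\{0,\ v(\pi)-\sigma(x|_{\pi_i})\}\bigr\},
\qquad i\in P(\pi).
\]
The intervals cover $[0,v(\pi)]$ by \eqref{eq:basis}. A new arrival moves no
earlier interval and does not lower the worth. Hence \eqref{eq:local} holds.
This is the priority rule of rationing theory \citep{Moulin}, and it is the
greedy implementation of \citet{GDN} with the agents visited in order of arrival.

\section{Solutions Satisfying Shapley-inspired Properties}
\label{sec:shapley}

An \emph{extended solution concept} is a map $\psi:V\to\mathbb R^n$. For a
function $f$ on $\Pi$, let $\overline f$ be its average over the $n!$ full
sequences. In particular, a sequential solution concept $\phi$ has a
\emph{reduction} $\overline\phi$, which is an extended solution concept. Agent
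$i$ is \emph{null} in $v$ if $v(\pi+i)=v(\pi)$ at every arrival $(\pi,i)$,
including the one with $\pi=\emptyset$.

\begin{definition}[Shapley-inspired Axioms]
The following are required for all $u,v\in V$ and $\pi\in\Pi$.
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item \emph{Sequential additivity} (SA): $\phi(\pi,u+v)=\phi(\pi,u)+\phi(\pi,v)$.
\item \emph{Sequential null player} (SNP): $\phi_i(\pi,v)=0$ if $i$ is null in $v$.
\item \emph{Extended efficiency} (EE): $\sigma(\psi(v))=\overline v$.
\item \emph{Extended additivity} (EA): $\psi(u+v)=\psi(u)+\psi(v)$.
\item \emph{Extended null player} (ENP): $\psi_i(v)=0$ if $i$ is null in $v$.
\end{itemize}
\end{definition}

\begin{definition}[Component Games]
The \emph{component} of agent $i$ in $v$ is the function
\[
v^i(\pi)=
\begin{cases}
v(\pi_i+i)-v(\pi_i) & \text{if } i\in P(\pi),\\
0 & \text{otherwise.}
\end{cases}
\]
\end{definition}

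In this notation the two Shapley analogs are $\MargSol_i(\pi,v)=v^i(\pi)$ and
$\ExtSh_i(v)=\overline{v^i}$. The useful point is that $v^i$ is itself a game,
to which the axioms can be applied.

\begin{lemma}
\label{lem:comp}
Let $v\in V$. Each $v^i$ lies in $V$, every agent $j\ne i$ is null in $v^i$, and
$v=\sum_{i\in N}v^i$.
\end{lemma}
\begin{psketch}
The function $v^i$ changes only when $i$ arrives, and then by as much as $v$.
\end{psketch}

\subsection{Uniqueness of \MargSol{} and \ExtSh{}}

Part~(a) below is Theorem~2 of \citet{GDN}. Part~(b) is due to \citet{NR}.

\begin{theorem}
\label{thm:unique}
On the domain $V$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item a sequential solution concept satisfies SE, SA and SNP if and only if it
is \MargSol{};
\item an extended solution concept satisfies EE, EA and ENP if and only if it is
\ExtSh{}.
\end{enumerate}
\end{theorem}
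\begin{psketch}
Agent $i$ gets nothing from the components of the other agents, and nobody else
gets anything from $v^i$. So agent $i$ gets exactly $v^i$.
\end{psketch}

\noindent\textsc{Remark.} Monotonicity is used only to keep the components
inside $V$. The same proof therefore works on the space of all functions
$v:\Pi\to\mathbb R$.

\section{\SeqShare{} and the Shapley Analogs: Incompatibility}
\label{sec:disjoint}

We use the two special classes exactly as \citet{GDN} define them.

\begin{definition}[Simple and Convex TCGs]
\label{def:classes}
A TCG is \emph{simple} if all its worths lie in $\{0,1\}$. It is \emph{convex}
if $v(\pi+i)-v(\pi)\le v(\pi'+i)-v(\pi')$ whenever $\pi,\pi'\in\Pi$,
$P(\pi)\subseteq P(\pi')$ and $i\notin P(\pi')$.
\end{definition}

\begin{theorem}
\label{thm:disjoint}
For every $n\ge3$, the set $V$ contains a basis-satisfiable simple game and a
basis-satisfiable convex game on which no $\phi$ satisfying SE and I4OA has
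$\overline\phi=\ExtSh$. On these games \SeqShare{} is nonempty, but none of its
members reduces to \ExtSh{} or equals \MargSol{}.
\end{theorem}

\begin{psketch}
Take
\begin{equation}
\label{eq:games}
v_{\mathrm s}(\pi)=
\begin{cases}
1 & \text{if } 1\in P(\pi) \text{ and } |\pi|\ge2,\\
0 & \text{otherwise,}
\end{cases}
\qquad
v_{\mathrm c}(\pi)=
\begin{cases}
0 & \text{if } \pi=(n),\\
\max\{1,|\pi|-1\} & \text{otherwise,}
\end{cases}
\end{equation}
for $\pi\in\Pi$. In both games agent $n$ is not null, yet every basis solution
gives it zero.
\end{psketch}

The game $v_{\mathrm s}$ is the classical glove game with one left glove, a
standard example of a Shapley value outside the core. By
Theorem~\ref{thm:unique}, a rule that satisfies SE and I4OA on either game
cannot satisfy SE, SA and SNP on $V$. Nor can its reduction satisfy EE, EA and
ENP on $V$. This is the disjointness result of \citet[Section~6]{GDN}.

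\medskip
\noindent\textsc{Remark.} Disjointness concerns rules on a class of games, and
it does not hold game by game: for $v(\pi)=|\pi|$, \MargSol{} belongs to
\SeqShare{}. Also, Definition~\ref{def:classes} compares only nonempty
sequences. The game $v_{\mathrm c}$ relies on this convention, and so does the
convex game of \citet[Example~3]{GDN}, in which $v(2)=3>2=v(1,2)-v(1)$.

\section{Conclusions and Future Work}

Working one arrival at a time shortens both characterizations. The axioms OIR,
I4OA and SE for nonnegative rules, and the algorithm \SeqShare{}, are two
readings of condition~\eqref{eq:local}. The Shapley analogs are determined by
the $n$ components of a game. The two families conflict whenever an agent who is
not null receives zero in every basis solution.

The scope is that of \citet{GDN}. \emph{(i) Games.} Worths are known, monotone
and nonnegative. \emph{(ii) Rules.} Theorem~\ref{thm:main} concerns nonnegative
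rules on basis-satisfiable games. \emph{(iii) Convexity.} We do not decide
whether the incompatibility persists when the convexity inequality is also
required at the empty sequence. That question, and a description of all games on
which some member of \SeqShare{} reduces to \ExtSh{}, are left for future work.

\appendix

\section{Appendix to Section~\ref{sec:seqshare}}

\subsection{Proof of Lemma~\ref{lem:cap}}
\begin{proof}
Put $x=\phi(\pi^*)$. Since $\phi(\pi)$ vanishes outside $P(\pi)$, I4OA gives
$\phi(\pi)\le x|_\pi$. By SE, $v(\pi)=\sigma(\phi(\pi))\le\sigma(x|_\pi)$ and
$\sigma(x)=v(\pi^*)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We show that each side holds if and only if \eqref{eq:local} holds at every
arrival for some basis solution $x$. Note first that \eqref{eq:local}, at the
arrival that produces $\pi^*$, forces
\begin{equation}
\label{eq:top}
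\phi(\pi^*)=x,
\end{equation}
because $\phi(\pi^*)\le x$ and both vectors have sum $v(\pi^*)$.

\smallskip\noindent\emph{The axioms.}
The equalities in \eqref{eq:local} are SE. The left inequalities, chained along
prefixes from $\phi(\emptyset)=0$, are equivalent to nonnegativity and OIR. The
right inequalities give I4OA, by \eqref{eq:top} and $x\ge0$. Conversely, under SE
and I4OA the right inequalities hold with $x=\phi(\pi^*)$, which is a basis
solution by Lemma~\ref{lem:cap}.

\smallskip\noindent\emph{The algorithm.}
Suppose that a run has chosen $x$, has satisfied \eqref{eq:local} at all arrivals
treated so far, and now treats $(\pi,j)$. By \eqref{eq:top}, the stored vector
$\phi(\pi^*)$ is still $x$, even if it has been overwritten. If $\pi=\emptyset$,
then \eqref{eq:local} has the unique solution $\phi(j)=v(j)e_j$, since
$0\le v(j)\le x_j$; this is line~\ref{line:single}. If $\pi\ne\emptyset$, then
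$\sigma(\phi(\pi))=v(\pi)$, and the substitution $y=\phi(\pi+j)-\phi(\pi)$ turns
\eqref{eq:local} into
\[
0\le y\le x|_{\pi+j}-\phi(\pi),\qquad \sigma(y)=v(\pi+j)-v(\pi);
\]
this is line~\ref{line:impr}. Thus the choices allowed at each step are exactly
those that satisfy \eqref{eq:local}, which proves the equivalence.

\smallskip\noindent\emph{A choice exists.}
In the same situation $\phi(\pi)\le x|_\pi\le x|_{\pi+j}$, and monotonicity and
\eqref{eq:basis} give
\[
\sigma(\phi(\pi))=v(\pi)\le v(\pi+j)\le\sigma(x|_{\pi+j}).
\]
So some point of the segment from $\phi(\pi)$ to $x|_{\pi+j}$ has sum
$v(\pi+j)$. Taking that point as $\phi(\pi+j)$ satisfies \eqref{eq:local}.
\end{proof}

\section{Appendix to Section~\ref{sec:shapley}}

\subsection{Proof of Lemma~\ref{lem:comp}}
\begin{proof}
Appending an agent $j\ne i$ changes neither the presence of $i$ nor its
predecessors. Hence at every arrival $(\pi,j)$,
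\[
v^i(\pi+j)-v^i(\pi)=
\begin{cases}
v(\pi+j)-v(\pi) & \text{if } j=i,\\
0 & \text{if } j\ne i.
\end{cases}
\]
These increments are nonnegative, so $v^i\in V$, and each $j\ne i$ is null in
$v^i$. The functions $\sum_i v^i$ and $v$ vanish at $\emptyset$ and have the same
increments, so they are equal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unique}}
\begin{proof}
($\Leftarrow$) The components add up to $v$, they are additive in $v$, and
$v^i=0$ when $i$ is null. These facts are SE, SA and SNP for \MargSol{}. Averaged
over full sequences, they are EE, EA and ENP for \ExtSh{}.

\smallskip\noindent
($\Rightarrow$) Let $\phi$ satisfy SE, SA and SNP. By Lemma~\ref{lem:comp},
\[
\phi_i(\pi,v)
\overset{\text{SA}}{=}\sum_{j\in N}\phi_i(\pi,v^j)
\overset{\text{SNP}}{=}\phi_i(\pi,v^i)
\overset{\text{SNP}}{=}\sum_{j\in N}\phi_j(\pi,v^i)
\overset{\text{SE}}{=}v^i(\pi).
\]
For $\psi$ satisfying EE, EA and ENP, the same chain reads
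$\psi_i(v)=\sum_j\psi_i(v^j)=\psi_i(v^i)=\sum_j\psi_j(v^i)=\overline{v^i}$.
\end{proof}

\section{Appendix to Section~\ref{sec:disjoint}}

\subsection{Proof of Theorem~\ref{thm:disjoint}}
\begin{proof}
Both games in \eqref{eq:games} are monotone and nonnegative. Recall that basis
solutions are nonnegative.

\smallskip\noindent\emph{The simple game.}
The vector $e_1$ is a basis solution of $v_{\mathrm s}$. Every basis solution has
$x_1+x_2\ge v_{\mathrm s}(1,2)=1=\sigma(x)$, so $x_n=0$. Agent $n$ contributes $1$
in each full sequence that begins with $(1,n)$.

\smallskip\noindent\emph{The convex game.}
In $v_{\mathrm c}$, an agent contributes at most $1$ in the second position and
exactly $1$ in each later position. This gives the inequality of
Definition~\ref{def:classes} when $|\pi'|\ge2$, and when $|\pi'|=1$ we have
$\pi=\pi'$. The vector $(1,\dots,1,0)$ is a basis solution, since the maximum
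worth is $n-1$ and each $\pi\ne(n)$ contains at least $\max\{1,|\pi|-1\}$ agents
other than $n$. Every basis solution has $x_i\ge1$ for $i<n$ and $\sigma(x)=n-1$,
so $x_n=0$. Agent $n$ contributes $1$ in each full sequence in which it comes
last, because $n\ge3$.

\smallskip\noindent\emph{The conflict.}
In both games the contributions of agent $n$ are nonnegative, and positive on some
full sequence, so $\ExtSh_n>0$. If $\phi$ satisfies SE and I4OA, then
$\phi(\pi^*)$ is a basis solution by Lemma~\ref{lem:cap}. Therefore
\[
\overline\phi_n\le\phi_n(\pi^*)=0<\ExtSh_n .
\]
By Theorem~\ref{thm:main}, \SeqShare{} is nonempty and this applies to each of
its members. None of them equals \MargSol{}, whose reduction is \ExtSh{}.
\end{proof}

\end{document}
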